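\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mh}{\widehat{M}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{The least number of isometrically embedded circles in a closed manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Isometrically embedded circles in closed manifolds}
\institute{}
\maketitle

\begin{abstract}
An isometrically embedded circle prevents the Gaussian kernel of a metric space from being positive definite, which raises the question of when a closed Riemannian manifold must contain one. Metrics without such circles are known on the 2-sphere. We show that they exist on every simply connected closed manifold. More generally, in every dimension other than three, the least number of isometrically embedded circles over all Riemannian metrics equals the least number of elements that normally generate the fundamental group. In dimension at least four the circles can be prescribed: a finite family of disjoint smooth circles is the full family of isometrically embedded circles of some metric if and only if it normally generates the fundamental group.
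\end{abstract}

\section{Introduction}
For data on a Riemannian manifold, a natural kernel to try is the Gaussian $\exp(-\lambda d^2)$ of the geodesic distance $d$. Most kernel methods need it to be positive definite (PD). Da Costa, Mostajeran and Ortega \cite{DMO} showed that on the circle it is not PD for any $\lambda>0$, and deduced the same for every metric space that contains a rescaled copy of the circle with its intrinsic metric. They asked whether every compact Riemannian manifold contains such a copy. This route has since been followed for closed manifolds that are not simply connected \cite{Li} and for compact symmetric spaces \cite{DMOS}, and the question is raised again in \cite{Li}.

In Riemannian geometry these circles are called half-geodesics. They are the case $k=2$ of Sormani's $1/k$-geodesics, the closed geodesics that minimise on every subarc of $1/k$ of their length \cite{Sormani}. A shortest non-contractible loop is always a half-geodesic \cite[Lemma 4.1]{Sormani}. On the other hand, Ho \cite{Ho} constructed for each $k$ a metric on $S^2$ with no $1/k$-geodesic, so the question taken literally has a negative answer. The Zoll spheres of \cite{BCK} also have no half-geodesic, and Adelstein \cite{Adelstein} realised every finite number of half-geodesics on $S^2$. These results concern a single surface. They leave open which manifolds are forced by their topology to contain a circle, and how many circles they must contain.

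We show that the answer is governed by the fundamental group. Every simply connected closed manifold has a metric with no isometrically embedded circle, and indeed with no $1/k$-geodesic for any given $k$. For a closed manifold $M$ of dimension other than three, the least possible number of circles is the least number of elements that normally generate $\pi_1(M)$. In dimension at least four, any finite family of disjoint smooth circles that normally generates $\pi_1(M)$ can be made the full family of isometrically embedded circles. In dimension three we determine when the least number is zero, but in general we only bound it from both sides.

Section \ref{s:circles} fixes notation and gives the lower bound. In Section \ref{s:flat} we build piecewise flat polyhedra without $1/k$-geodesics by two operations, coning and folding. In Section \ref{s:main} we apply them to the space obtained from $M$ by collapsing each of the chosen circles to a point. We then smooth the metric and reopen the circles at a very small scale.

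Several ingredients have precedents. Ho's spheres are smoothings of a tall cone over a flat disc, and our coning operation is an inductive form of his idea. The handle slides in Lemma \ref{l:top} are standard in four-dimensional topology, where they occur for example in the proof of the cork theorem \cite{CFHS}. The averaged mollifier in Lemma \ref{l:smooth} is an instance of a device of Alberti from the theory of transport equations, see \cite{Ambrosio}. Folding is what allows us to work with 1-handles that cancel only up to homotopy, and hence to treat all 4-manifolds and all fundamental groups.

\section{Isometric circles}\label{s:circles}
Throughout, $M$ is a closed connected smooth manifold of dimension $n\geq1$, and $k\geq2$ is a fixed integer. The letter $B$ denotes positive constants.

\begin{definition}
A $1/k$-geodesic of length $L>0$ in a metric space $X$ is a map $\gamma:\R/\Z\to X$ such that
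$$d(\gamma(s),\gamma(t))=L|s-t|\quad\text{for all } s,t\in\R \text{ with } |s-t|\leq 1/k.$$
An isometric circle is the image of a $1/2$-geodesic.
\end{definition}
A $1/2$-geodesic is a $1/k$-geodesic, and a $1/k$-geodesic is a closed geodesic, meaning a non-constant locally minimising closed curve. If a $1/k$-geodesic of a length space lies in a subspace, it is also a $1/k$-geodesic for the length metric of that subspace. Write
$$c(M):=\min_g\ \#\{\text{isometric circles of }(M,g)\},$$
where $g$ ranges over the smooth Riemannian metrics on $M$. The weight $\wt(G)$ of a group $G$ is the least number of elements whose conjugates generate $G$. The trivial group has weight $0$.

The first proposition uses the familiar shortest loop argument, as in \cite{SW,Sormani}.
\begin{proposition}\label{p:lower}
For every Riemannian metric on $M$, the isometric circles normally generate $\pi_1(M)$. In particular, $c(M)\geq\wt(\pi_1(M))$.
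\end{proposition}
\begin{proof}
Let $G$ be the normal subgroup that they generate, and suppose $G\neq\pi_1(M)$. By the Arzel\`a--Ascoli theorem there is a shortest loop $\gamma$ whose conjugacy class is not in $G$. If two points of $\gamma$ were joined by a path shorter than both arcs of $\gamma$ between them, this path would split $\gamma$ into two shorter loops. Both would lie in $G$, and hence so would $\gamma$. Therefore $\gamma$ is an isometric circle, a contradiction. \qed
\end{proof}

Let $X$ be a compact metric space. We write $X_i\to X$ when we are given maps $\pi_i:X_i\to X$ with
$$\sup_{p,q\in X_i}\big|d_X(\pi_i(p),\pi_i(q))-d_{X_i}(p,q)\big|\to0.$$
The following compactness property is due to Sormani \cite{Sormani}.
\begin{proposition}\label{p:limit}
Suppose $X_i\to X$, and let $\gamma_i$ be a $1/k$-geodesic of length $L_i$ in $X_i$. Along a subsequence, $\pi_i\circ\gamma_i$ converges uniformly. Either the limit is a $1/k$-geodesic, or it is constant and $L_i\to0$.
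\end{proposition}
\begin{proof}
Since $L_i\leq k\operatorname{diam}X_i$, we may assume $L_i\to L<\infty$. The maps $\pi_i\circ\gamma_i$ are uniformly Lipschitz up to additive errors that tend to zero, so a subsequence converges uniformly. The limit satisfies $d(\gamma(s),\gamma(t))=L|s-t|$ for $|s-t|\leq1/k$. \qed
\end{proof}

\begin{corollary}\label{c:open}
If $(M,g)$ has no isometric circle, there is $\delta>0$ such that no circle, with its intrinsic metric, embeds in $(M,g)$ with bi-Lipschitz distortion less than $1+\delta$. In particular, the metrics without isometric circles form a $C^0$-open set.
\end{corollary}
\begin{proof}
Otherwise, take embeddings with distortion tending to $1$. A subsequence converges to an isometric circle in $M$, unless the diameters tend to zero. In that case, rescaling in normal coordinates gives an isometric circle in $\R^n$, which has no closed geodesics. \qed
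\end{proof}

\section{Piecewise flat metrics}\label{s:flat}
In this section polyhedra are compact and connected. A piecewise flat metric on a polyhedron is the length metric obtained from a piecewise linear (PL) triangulation by giving the simplices compatible Euclidean metrics. It remains piecewise flat on every subdivision.

We use two standard facts \cite[Chapters I.5 and I.7]{BH}. A closed geodesic is a broken line with finitely many segments, each in a simplex. At each point $z$ of it, the two directions in which it leaves $z$ are at distance at least $\pi$ in the link of $z$. Consequently, if these directions make angles $\alpha,\beta$ with a third direction, each angle being measured in a simplex, then
\begin{equation}\label{e:angle}
\alpha+\beta\geq\pi.
\end{equation}
At an interior point of an edge we may apply (\ref{e:angle}) to both directions of the edge. This shows that the component of the velocity along the edge is continuous there.

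\begin{proposition}\label{p:star}
No closed geodesic lies in the open star of a vertex $u$.
\end{proposition}
\begin{proof}
Let $z$ be a point of the geodesic farthest from $u$, with distances measured in the simplices containing $u$. The squared distance to $u$ is strictly convex on segments. So both directions of the geodesic at $z$ make an angle less than $\pi/2$ with the segment $zu$, contradicting (\ref{e:angle}). \qed
\end{proof}

\begin{definition}
A polyhedron is admissible if it has a piecewise flat metric with no $1/k$-geodesic.
\end{definition}
A point is admissible. Our first operation is coning.

\begin{proposition}\label{p:cone}
Let $P$ be admissible and let $Z\subset P$ be a non-empty connected subpolyhedron. Then the polyhedron obtained by attaching to $P$ the cone over $Z$ is admissible.
\end{proposition}
\begin{proof}
Give $P$ a piecewise flat metric with no $1/k$-geodesic, and subdivide so that $Z$ is a subcomplex. Let $a$ be the apex of the cone. For large $H$, let $P_H$ be the piecewise flat complex in which all edges at $a$ have length $H$. Write the points of the cone as
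$$(1-h/H)\,y+(h/H)\,a,\qquad y\in Z,\quad 0\leq h\leq H,$$
and put $h=0$ on $P$. Over a simplex $\sigma$ of $Z$, the apex lies above the circumcentre of $\sigma$. So $(a-y)/H$ has length $1+O(H^{-2})$, and its component parallel to $\sigma$ is $O(1/H)$. The metric of the cone therefore agrees, up to a factor $1+O(1/H)$, with
\begin{equation}\label{e:warp}
dh^2+(1-h/H)^2|dy|^2.
\end{equation}
As $Z$ is connected and $0\leq h\leq H$, it follows that
\begin{equation}\label{e:line}
\big|\,d(p,q)-|h(p)-h(q)|\,\big|\leq B\qquad\text{for all }p,q\in P_H,
\end{equation}
with $B$ independent of $H$.

Suppose that $P_H$ has a $1/k$-geodesic $\gamma_H$, of length $L_H$, for arbitrarily large $H$. We first bound $L_H$. Assume that $h\circ\gamma_H$ is largest at $0$. By (\ref{e:line}), the heights of the two points $\gamma_H(\pm\frac1{2k})$ are within $B$ of $h(\gamma_H(0))-\frac{L_H}{2k}$. The distance between these points is then at most $3B$, so $L_H\leq3kB$. Next, (\ref{e:warp}) shows that the barycentric coordinates of $P_H$ are Lipschitz uniformly in $H$. Hence every sufficiently short curve lies in an open star, and Proposition \ref{p:star} bounds $L_H$ away from zero.

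The complement of $P$ is the open star of $a$, so $\gamma_H$ meets $P$. It therefore lies in $\{h\leq R\}$ for some $R$ independent of $H$. By (\ref{e:warp}), these subspaces converge to $P\cup(Z\times[0,R])$ with the product metric on the second piece. Proposition \ref{p:limit} gives a $1/k$-geodesic $\gamma$ of this space that meets $P$. On each component of $\{h\circ\gamma>0\}$, the function $h\circ\gamma$ is affine and vanishes at both ends. So there is no such component, and $\gamma$ is a $1/k$-geodesic of $P$, a contradiction. \qed
\end{proof}

We refer to \cite[Chapters 3 and 6]{RS} for collapses and PL handles.
\begin{corollary}\label{c:handles}
Let $P$ be admissible. Then $P'$ is admissible if either
\begin{enumerate}[(i)]
\item $P'$ collapses onto $P$, or
\item $P'$ is obtained by attaching a handle $D^p\times D^q$ with $p\geq2$ along a PL embedding of $\partial D^p\times D^q$ in $P$.
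\end{enumerate}
\end{corollary}
\begin{proof}
The inverse of an elementary collapse attaches the cone over a ball, which gives (i). For (ii), first attach the core $D^p\times\{0\}$, which is the cone over a connected sphere. The polyhedron $P'$ collapses onto the result. \qed
\end{proof}

Our second operation is folding. Let $K$ be a two-dimensional simplicial complex, $vx$ an edge, and $\Delta$ a triangle with vertex $v$ and barycentre $y$. Cut $\Delta$ along the open segment $vy$, so that this segment is doubled while $v$ and $y$ remain single points. Call the result $K^\circ$. Take a quadrilateral $Q$ with consecutive vertices $y,v_+,x,v_-$. Glue its sides $yv_\pm$ to the two copies of $yv$, and glue both sides $xv_\pm$ to the edge $xv$. We call $K'=K^\circ\cup Q$ a fold of $K$.

\begin{proposition}\label{p:fold}
Suppose that $K$ has a metric, flat on each simplex, with no $1/k$-geodesic. Then so does $K'$, for a triangulation in which every edge of $K$ is still an edge.
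\end{proposition}
\begin{proof}
Subdivide $\Delta$ into three triangles at $y$. For small $\eps>0$, realise $Q$ as a convex kite in the $(\xi,\eta)$-plane, with $v_\pm=(0,\pm\eps/2)$ and with $x,y$ on opposite halves of the $\xi$-axis, so that the side lengths match the gluing. The diagonal $v_+v_-$ divides $Q$ into isosceles triangles $Q_x$ and $Q_y$, with apexes $x$ and $y$. Let $K_\eps$ be $K'$ with this metric. To triangulate it, trisect $v_+v_-$, join the two new vertices to $x$ and $y$, and make a stellar subdivision of one copy of $vy$. No original edge is subdivided.

Let $\pi:K_\eps\to K$ close the cut and map $Q_x$ and $Q_y$ affinely onto $vx$ and $vy$. This map is $(1+O(\eps))$-Lipschitz. Conversely, a broken line in $K$ lifts to $K_\eps$ at a cost of at most $\eps$ for each of its finitely many crossings of the cut. So the distances of $K_\eps$ converge pointwise on $K^\circ\times K^\circ$ to those of $K$. They are bounded by the distance of $K^\circ$, so the convergence is uniform. Since $K^\circ$ is $\eps$-dense in $K_\eps$, we have $K_\eps\to K$.

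Suppose that $K_\eps$ has a $1/k$-geodesic $\gamma$, of length $L$, for a sequence $\eps\to0$. By Proposition \ref{p:limit}, we may assume that $L\to0$ and that $\pi\circ\gamma$ converges to a point $z$. If $z\neq v$, then eventually $\pi\circ\gamma$ lies in the open star of a vertex $u\neq v$. The preimage of this star consists of triangles and edges with common vertex $u$, with their faces opposite $u$ removed. The proof of Proposition \ref{p:star} applies to it and gives a contradiction. So $z=v$.

Parametrise $\gamma$ by arc length. Let $\rho(p)$ be the distance from $\pi(p)$ to $v$, measured in the star of $v$, and write $\rho'$ for the derivative of $\rho\circ\gamma$. We claim that
\begin{equation}\label{e:slope}
\sup|\rho'|=O(L).
\end{equation}
On each of $Q_x$ and $Q_y$, the function $\rho$ equals $|\xi|$ times a constant $1+O(\eps^2)$. So $\rho$ is convex on $Q$, as it is on each simplex of $K^\circ$ at $v$. Call a maximal subarc of $\gamma$ in the interior of $Q$ a passage. Each passage is a chord of $Q$.

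Consider the jumps of $\rho'$ where $\gamma$ meets the edges of $K^\circ$. At $v$ they are non-negative, because $\rho$ is minimal there. At an interior point of an edge, the velocity component along that edge, oriented away from $v$, is continuous. This component equals $\rho'$ on a segment in $K^\circ$, and differs from $\rho'$ by $O(\eps)$ on a passage. Thus the negative part of the measure $\rho''$ has mass at most $B\eps$ for each passage.

There are two kinds of passage. One kind joins the half $\eta>0$ of $\partial Q$ to the half $\eta<0$. As $\gamma$ is close to $v$, such a passage has length at least $\eps/2$, so there are at most $2L/\eps$ of them. The other kind joins the two sides that meet at $v_+$, or the two that meet at $v_-$. Such a passage has slope $O(\eps)$ and crosses $\xi=0$, where $\rho'$ jumps up by more than $1$. Let $J$ be the number of these. The total mass of $\rho''$ is zero, so
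$$J\leq B\eps\,(J+2L/\eps).$$
Hence eventually $J=0$, and the positive and negative parts of $\rho''$ have mass at most $2BL$. As $\rho'$ has mean zero, this proves (\ref{e:slope}).

A segment in $K^\circ$ that points towards $v$ has $|\rho'|=1$. A chord across a corner of angle $\alpha$ at $v$, in a triangle of $K^\circ$, has $|\rho'|\geq\sin(\alpha/2)$ at one of its ends. These angles do not depend on $\eps$. So by (\ref{e:slope}), $\gamma$ eventually has no segment in $K^\circ$, and consists of passages and their endpoints. No passage ends in the interior of a side $yv_\pm$, since $\gamma$ would have to continue into $K^\circ$ there. Hence $\gamma$ lies in $Q_x$.

Finally, take a point of $\gamma$ farthest from $x$ in the triangle $Q_x$. It is an endpoint of a passage, so it lies on the edge $vx$. Both directions of $\gamma$ at this point make an angle less than $\pi/2$ with the direction of this edge towards $x$. This contradicts (\ref{e:angle}). \qed
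\end{proof}

\begin{corollary}\label{c:words}
Let $\Gamma$ be a finite connected graph with a spanning tree, and let $z_1,\dots,z_m$ be the cycles determined by the edges outside the tree. Let $K$ be obtained from $\Gamma$ by attaching $m$ discs along closed edge paths that are freely homotopic in $\Gamma$ to $z_1,\dots,z_m$. Then $K$ is admissible.
\end{corollary}
\begin{proof}
The complex $K_0$ with discs attached along the $z_i$ themselves collapses to a point. So it has a piecewise flat metric with no $1/k$-geodesic. Subdivide so that $\Gamma$ is a subcomplex, and write all edge paths in terms of the new edges. As a cyclic word, the $i$-th attaching path of $K$ is obtained from $z_i$ by finitely many insertions of backtracks $ee^{-1}$. To insert $ee^{-1}$ at a corner $v$ of a disc, where $e=vx$, make a fold with $\Delta$ a triangle of the disc at that corner. By Proposition \ref{p:fold}, each insertion preserves the absence of $1/k$-geodesics and leaves the edges of $\Gamma$ unsubdivided. So we reach $K$ after finitely many steps. \qed
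\end{proof}

\section{Isometric circles in closed manifolds}\label{s:main}
\begin{theorem}\label{t:main}
Let $n\geq4$, and let $C\subset M$ be a finite, possibly empty, union of disjoint smoothly embedded circles. The following are equivalent:
\begin{enumerate}
\item The components of $C$ normally generate $\pi_1(M)$.
\item There is a smooth Riemannian metric on $M$ whose isometric circles are exactly the components of $C$.
\end{enumerate}
When they hold, the metric can be chosen, for any given $k$, so that every $1/k$-geodesic lies in $C$.
\end{theorem}

Proposition \ref{p:lower} shows that 2 implies 1. The rest will follow from two lemmas. We set up the notation for all $n\geq2$, assuming when $n=2$ that the components of $C$ are one-sided.

Choose disjoint closed tubes around the components of $C$. Each has coordinates $(\theta,v)\in\R\times D^{n-1}$ modulo $(\theta,v)\sim(\theta+1,Av)$, for some orthogonal matrix $A$, and has connected boundary. Put $r=|v|$, $M^\circ=M\setminus\{r<1\}$ and $N=\partial M^\circ$. Let $\Mh$ be obtained from $M$ by collapsing each component of $C$ to a point. Thus $\Mh$ is $M^\circ$ with a cone attached to each component of $N$, and $r$ is the cone parameter. A smooth triangulation of $M^\circ$ \cite{Munkres} makes $\Mh$ a polyhedron. Away from the apexes, its closed simplices are smoothly embedded in $M\setminus C$. By van Kampen's theorem, condition 1 says that $\Mh$ is simply connected.

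\begin{lemma}\label{l:top}
If $n\geq4$ and $\Mh$ is simply connected, then $\Mh$ is admissible.
\end{lemma}
\begin{proof}
Take a PL handle decomposition of $M^\circ$ built on a collar of $N$, with the handles attached in order of index. Absorb the collar into the cones, and regard each 0-handle as a cone over a sphere. Let $V\subset\Mh$ be the union of these cones and the 1-handles. It deformation retracts onto a connected graph $\Gamma$, with a vertex for each cone and an edge for each 1-handle. Choose cycles $z_1,\dots,z_m$ in $\Gamma$ as in Corollary \ref{c:words}.

The boundary $\partial V$ is a manifold of dimension at least three. The base of each cone remains connected after the feet of the 1-handles are removed. So $\partial V$ is connected, and $\pi_1(\partial V)\to\pi_1(V)$ is onto. Since $\Mh$ is simply connected, the attaching circles $b_1,\dots,b_l$ of the 2-handles normally generate $\pi_1(V)$.

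For each $i$, introduce a cancelling pair of a 2-handle and a 3-handle, with the new 2-handle attached along a trivial circle in $\partial V$. Sliding it over the $j$-th old 2-handle replaces its attaching circle by a band sum with a parallel copy of $b_j$, see \cite[Chapter 6]{RS} and \cite[Section 5.1]{GS}. As $\dim\partial V\geq3$, general position lets the band follow any homotopy class of arcs, and a half twist of the band reverses the orientation with which $b_j$ is added. So a slide can multiply the class of the new circle in $\pi_1(V)$ by any conjugate of $b_j^{\pm1}$. After finitely many slides, the $i$-th new circle is freely homotopic in $V$ to $z_i$.

Let $W$ be the union of $V$ and the $m$ new 2-handles. Then $\Mh$ is obtained from $W$ by attaching handles of index at least two. By Corollary \ref{c:handles}, it is enough to show that $W$ collapses onto an admissible polyhedron.

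After an isotopy, the new circles meet each 1-handle $I\times D^{n-1}$ in a set $I\times F$, with $F\subset\partial D^{n-1}$ finite. Let $F^*$ consist of the centre of $D^{n-1}$ and the radii to the points of $F$. Collapse each new 2-handle onto its core and its attaching region. Then collapse each 1-handle onto $(I\times F^*)\cup(\partial I\times D^{n-1})$. In the base of each cone, the copies of the sets $F^*$ and the arcs of the new circles form a graph. Collapse the cone onto the cone over this graph. What remains is $\Gamma$ with $m$ discs, attached along the edge paths that record how the new circles run over the 1-handles. It is admissible by Corollary \ref{c:words}. \qed
\end{proof}

\begin{lemma}\label{l:smooth}
If $n\geq2$ and $\Mh$ is admissible, then $M$ has a smooth Riemannian metric for which every component of $C$ is an isometric circle and every $1/k$-geodesic lies in $C$.
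\end{lemma}
\begin{proof}
Give $\Mh$ a piecewise flat metric $d$ with no $1/k$-geodesic. On $M\setminus C$ it is given by a tensor $g$ that is smooth and non-degenerate on each closed simplex. Near $C$ it is homogeneous: the dilation $v\mapsto sv$ multiplies it by $s^2$.

We will construct smooth metrics on $M$ that converge to $(\Mh,d)$. By Proposition \ref{p:limit}, only very short geodesics then need to be considered. To exclude them, we use the first variation formula: if $\gamma$ is a closed geodesic of a smooth metric $g'$ and $X$ is a smooth vector field near $\gamma$, then
\begin{equation}\label{e:var}
\int(\Lie_Xg')(\dot\gamma,\dot\gamma)\,dt=0.
\end{equation}

\noindent\emph{Step 1: mollification.}
Let $\phi\geq0$ be a smooth function with integral $1$, supported in the unit ball of $\R^n$. For large $T$, put
$$\phi_\tau(z)=e^{n\tau}\phi(e^\tau z),\qquad \kappa=\frac1T\int_T^{2T}\phi_\tau\,d\tau.$$
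Then $\kappa$ has integral $1$ and is supported in $|z|\leq e^{-T}$. By scaling, and because $\dv(z\phi_\tau)=\partial_\tau\phi_\tau$,
\begin{equation}\label{e:kappa}
\int|z||\nabla\kappa|\leq\int|z||\nabla\phi|,\qquad \int|\dv(z\kappa)|\leq\frac2T.
\end{equation}
Cover $M\setminus C$ by finitely many charts, each either relatively compact in $M\setminus C$ or of the form $(\log r,y)$ with $y$ a chart of $N$. Take a subordinate partition of unity $\chi_j$ that is independent of $r$ near $C$. With $*_j$ denoting convolution in the $j$-th chart, define
$$g_T=\sum_j\chi_j\,(g*_j\kappa).$$
This is a smooth metric on $M\setminus C$, and $B^{-1}g\leq g_T\leq Bg$ with $B$ independent of $T$. It converges to $g$ at interior points of $n$-simplices. Convolution commutes with translation in $\log r$, so $g_T$ is homogeneous on a region $\{0<r\leq r_0\}$ that is independent of $T$.

\smallskip\noindent\emph{Step 2: convergence.}
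Let $d_T$ be the length metric of $g_T$ on $\Mh$. Any two points are joined by broken lines of almost minimal $g$-length that meet the $(n-1)$-skeleton in finitely many points. Dominated convergence gives $\limsup d_T\leq d$.

Conversely, let $u=d(p,\cdot)$, so that $du^2\leq g$ almost everywhere. The functions $u_T=\sum_j\chi_j(u*_j\kappa)$ extend continuously to $\Mh$ and converge uniformly to $u$. Moreover,
$$du_T=\sum_j\chi_j\,(du*_j\kappa)+\sum_j(u*_j\kappa-u)\,d\chi_j.$$
The square of the first sum is at most $g_T$, by Jensen's inequality. The second sum has norm $O(e^{-T})$. This holds near $C$ too, where its factors are $O(re^{-T})$ and $O(1/r)$. So $\liminf d_T\geq d$. As $d_T\leq Bd$, the convergence $d_T\to d$ is uniform.

\smallskip\noindent\emph{Step 3: short geodesics away from $C$.}
We claim that each $p\in M\setminus C$ has a neighbourhood $U_p$ that contains no closed geodesic of $g_T$ when $T$ is large.

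Near $p$, let $X$ be the vector field that generates the dilations about $p$ in the simplices containing $p$. It is continuous and tangent to all their faces. On each of them it is smooth, satisfies $\Lie_Xg=2g$, and vanishes at $p$ with derivative the identity. Given $\delta>0$, we can therefore choose a neighbourhood of $p$ on which $|X\chi_j|\leq\delta$ for all $j$, and on which
$$X(x)=x+Y(x),\qquad Y\ \text{ $\delta$-Lipschitz},$$
in each chart with $p\in\operatorname{supp}\chi_j$, after centring that chart at $p$. We may assume that the other $\chi_j$ vanish there. The implied constants below do not depend on $\delta$ or $T$.

Let $f$ be a coefficient of $g$ in one of these charts. From $\Lie_Xg=2g$ we get $X\cdot\nabla f=O(\delta)$ on each $n$-simplex. We integrate by parts on each simplex. There are no boundary terms, since $X$ is tangent to the faces. On a smaller neighbourhood, for large $T$, this gives
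\begin{multline*}
X\cdot\nabla(f*\kappa)(x)=\big((X\cdot\nabla f)*\kappa\big)(x)\\
+\int f(x')\Big[(X(x)-X(x'))\cdot\nabla\kappa(x-x')+\dv X(x')\,\kappa(x-x')\Big]dx'.
\end{multline*}
With $z=x-x'$, the bracket is $\dv(z\kappa)+O(\delta)(|z||\nabla\kappa|+\kappa)$. By (\ref{e:kappa}), we obtain $X\cdot\nabla(f*\kappa)=O(\delta+1/T)$. Summing over the charts,
$$\Lie_Xg_T=2g_T+O(\delta+1/T)\quad\text{almost everywhere.}$$
Fix $\delta$ small. Then $\Lie_Xg_T\geq g_T$ almost everywhere on an open neighbourhood $U_p$, for all large $T$. For fixed $T$, mollifying $X$ gives a smooth field along which the Lie derivative of $g_T$ is positive definite on any given compact subset of $U_p$. The claim now follows from (\ref{e:var}).

\smallskip\noindent\emph{Step 4: reopening the circles.}
On the tubes, let $g_0=(1+r^2)\,d\theta^2+|dv|^2$ and $E=v\cdot\partial_v$. Put $s=1/T$. Choose smooth functions $\alpha,\beta$ of $r$ with values in $[0,1]$ as follows. The function $\alpha$ is non-decreasing, equal to $0$ for $r\leq s$ and to $1$ for $r\geq2s$. The function $\beta$ is equal to $1$ for $r\leq3s$ and to $0$ for $r\geq4s$. For $0<\eta\leq s^2$,
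$$g'_T=\alpha g_T+\eta\beta g_0$$
is a smooth metric on $M$, equal to $g_T$ outside $\{r\leq4s\}$. Since $\Lie_Eg_T=2g_T$ on $\{0<r\leq r_0\}$, we have
$$\Lie_Eg'_T\geq\eta\,\Lie_Eg_0=2\eta\,(r^2d\theta^2+|dv|^2)\quad\text{on }\{r\leq3s\}.$$
If $\eta$ is small enough, we also have $\Lie_Eg'_T\geq g_T$ on $\{3s\leq r\leq r_0\}$. By (\ref{e:var}), every closed geodesic of $g'_T$ in $\{r<r_0\}$ lies in $C$.

Each component of $C$ has length $\sqrt\eta$. On $\{r\leq3s\}$ we have $g'_T\geq\eta\,d\theta^2$, while the length of a path that crosses $\{2s\leq r\leq3s\}$ is bounded below independently of $\eta$. So, for small $\eta$, each component of $C$ is an isometric circle. We fix such an $\eta$ for each $T$.

\smallskip\noindent\emph{Step 5: conclusion.}
Each of the finitely many components of $\{r\leq4s\}$ has diameter $O(s)$ for both $g_T$ and $g'_T$, and the two metrics agree elsewhere. With Step 2, this gives $(M,g'_T)\to(\Mh,d)$. Suppose that $g'_T$ has a $1/k$-geodesic not contained in $C$, for arbitrarily large $T$. By Proposition \ref{p:limit}, a subsequence of these geodesics converges to a point $p\in\Mh$. If $p$ is an apex, they eventually lie in $\{r<r_0\}$, contradicting Step 4. Otherwise they are eventually closed geodesics of $g_T$ in $U_p$, contradicting Step 3. \qed
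\end{proof}

Lemmas \ref{l:top} and \ref{l:smooth} together complete the proof of Theorem \ref{t:main}. We can now compute $c(M)$.

\begin{theorem}\label{t:count}
If $n\neq3$, then
$$c(M)=\wt(\pi_1(M)).$$
If $n=3$ and $M$ has Heegaard genus $h$, then $\wt(\pi_1(M))\leq c(M)\leq h$.
\end{theorem}
\begin{proof}
Proposition \ref{p:lower} gives the lower bound, and the case $n=1$ is clear. For $n\geq4$, represent a smallest normally generating set by disjoint smoothly embedded circles and apply Theorem \ref{t:main}.

Let $n=3$, and take a Heegaard splitting of genus $h$. The first handlebody consists of $h$ solid tori or solid Klein bottles, joined by 1-handles in the pattern of a tree, or is a ball if $h=0$. Let $C$ be the union of their cores. The image of this handlebody in $\Mh$ collapses to a tree, and the second handlebody is added by attaching handles of index two and three. So Corollary \ref{c:handles} and Lemma \ref{l:smooth} give $c(M)\leq h$.

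Let $n=2$. As $\wt(\pi_1(M))\geq\dim H_1(M;\Z/2)$, it is enough to find a metric with at most this many isometric circles. If $M$ is a sphere with $h\geq0$ M\"obius bands, let $C$ be the union of their cores. Then $\Mh$ is a 2-sphere, which is admissible by Corollary \ref{c:handles}, and Lemma \ref{l:smooth} applies.

It remains to treat an orientable surface of genus $h\geq1$. We first build a model handle. Let $f$ be a smooth, even, positive, convex function with $f''(0)>0$ and $f(t)=|t|$ for $|t|\geq1$. Let $R_\eps$ be the surface of revolution with metric $dt^2+\eps^2f(t/\eps)^2d\varphi^2$. Remove from the Euclidean plane the $\eps$-discs about $p=(-1,0)$ and $q=(1,0)$, and insert the part $|t|\leq\eps$ of $R_\eps$. Do this so that the resulting surface $\Sigma_\eps$ is orientable, and so that the segment $pq$ and the meridian $\varphi=0$ form a closed geodesic $b$. Let $a$ be the waist $t=0$. The curvature of $\Sigma_\eps$ is non-positive, and is negative along $a$.

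We claim that for small $\eps$, every isometric circle of $\Sigma_\eps$ is $a$ or $b$. The function $|x|^2$ is strictly convex on the planar part, so all closed geodesics lie in the compact region bounded by $|x|=2$. As $\eps\to0$, this region converges to a flat disc with $p$ and $q$ identified, whose only isometric circle is the segment $pq$. By Proposition \ref{p:limit}, a sequence of counterexamples $\gamma$ has a subsequence that converges to a point or to this circle.

In the first case, $\gamma$ eventually lies in the part $|t|<1$ of $R_\eps$, since a flat disc has no closed geodesics. As $f'(t)$ has the sign of $t$, the geodesic equation shows that $|t|$ has no positive maximum on $\gamma$. So $\gamma=a$. In the second case, the half of $\gamma$ centred at the handle is a shortest path in this part of $R_\eps$, between points with $t$ near $\pm1/2$ and $\varphi$ near $0$. The net change of $\varphi$ along a shortest path is at most $\pi$ in absolute value, since otherwise rescaling this change would give a shorter path with the same endpoints. So the net change is close to $0$, and $\gamma$ is freely homotopic to $b$, up to orientation. By the flat strip theorem \cite[Theorem II.2.13]{BH}, and since the curvature is negative at $a\cap b$, we get $\gamma=b$. This proves the claim.

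Fix such an $\eps$, and take a metric on $S^2$ with no isometric circle. By Corollary \ref{c:open}, we may make it flat near $h$ points. Around each of them, replace a disc of radius $2\delta$ by the above compact region of $\Sigma_\eps$, scaled by $\delta$. As $\delta\to0$ these surfaces converge to the sphere, so their isometric circles shrink to points. Each limit is one of the $h$ chosen points, because a small ball elsewhere contains no closed geodesic. For small $\delta$, every isometric circle is thus an isometric circle of one of the scaled copies of $\Sigma_\eps$. There are at most $2h$ of these. \qed
\end{proof}

In particular, the question of \cite{DMO} is answered for every closed manifold.
\begin{corollary}\label{c:main}
In every dimension, the following are equivalent:
\begin{enumerate}
\item Every Riemannian metric on $M$ has an isometric circle.
\item For some $k$, every Riemannian metric on $M$ has a $1/k$-geodesic.
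\item $M$ is not simply connected.
\end{enumerate}
If $M$ is simply connected, the metrics without isometric circles form a non-empty $C^0$-open set.
\end{corollary}
\begin{proof}
Proposition \ref{p:lower} shows that 3 implies 1, and 1 clearly implies 2. Suppose that $M$ is simply connected and that $k$ is given. For $n\geq4$, Theorem \ref{t:main} with $C=\varnothing$ gives a metric with no $1/k$-geodesic. For $n=2,3$ the manifold is a sphere, by Perelman's theorem when $n=3$ \cite{MT}. It is therefore admissible by Corollary \ref{c:handles}, and Lemma \ref{l:smooth} applies with $C=\varnothing$. The last statement follows from Corollary \ref{c:open}. \qed
\end{proof}

\section{Discussion}
Corollary \ref{c:main} determines the reach of the circle criterion for the Gaussian kernel. It applies to all metrics on $M$ exactly when $M$ is not simply connected, which is the case treated in \cite{Li}. On spheres of dimension at least two and on complex projective spaces, for example, it applies to the standard metrics but not to an open set of others. By Corollary \ref{c:open}, allowing circles whose distortion tends to $1$ does not change this. We do not claim that the Gaussian kernel is PD for the metrics constructed here. Our results show that a proof of its failure for them needs a different obstruction.

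The contrast with ordinary closed geodesics is sharp. The Lyusternik--Fet theorem produces a closed geodesic from any non-zero higher homotopy group, and each closed geodesic is a $1/k$-geodesic for some $k$. So our metrics must depend on $k$. Once $k$ is fixed, however, Theorem \ref{t:main} shows that in dimension at least four the topology forces nothing beyond a normally generating set of $\pi_1(M)$. For example, the direct power $A_5^m$ of the alternating group has weight one, while the number of generators it needs tends to infinity with $m$. Every closed 4-manifold with this fundamental group has a metric with a single isometric circle.

The exact value of $c(M)$ in dimension three is left open. Theorem \ref{t:count} determines it whenever the weight equals the Heegaard genus, as for $S^3$, lens spaces and the 3-torus. The step of the general proof that fails is the handle sliding in Lemma \ref{l:top}, because bands on a surface cannot be moved off each other. Whether $c(M)=\wt(\pi_1(M))$ for all closed 3-manifolds would be settled positively, through Lemma \ref{l:smooth}, by showing that every simply connected compact polyhedron is admissible.

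\begin{thebibliography}{99}
\bibitem{Adelstein}
Adelstein, I.: Existence and non-existence of half-geodesics on $S^2$. Proc. Amer. Math. Soc. \textbf{144}(7), 3085--3091 (2016)

\bibitem{Ambrosio}
Ambrosio, L.: Transport equation and Cauchy problem for non-smooth vector fields. In: Calculus of Variations and Nonlinear Partial Differential Equations. Lecture Notes in Math., vol. 1927, pp. 1--41. Springer (2008)

\bibitem{BCK}
Balacheff, F., Croke, C., Katz, M.G.: A Zoll counterexample to a geodesic length conjecture. Geom. Funct. Anal. \textbf{19}(1), 1--10 (2009)

\bibitem{BH}
Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer (1999)

\bibitem{CFHS}
Curtis, C.L., Freedman, M.H., Hsiang, W.C., Stong, R.: A decomposition theorem for $h$-cobordant smooth simply-connected compact 4-manifolds. Invent. Math. \textbf{123}, 343--348 (1996)

\bibitem{DMO}
Da Costa, N., Mostajeran, C., Ortega, J.-P.: The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle. arXiv:2302.10623 (2023)

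\bibitem{DMOS}
Da Costa, N., Mostajeran, C., Ortega, J.-P., Said, S.: Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. arXiv:2310.19270 (2023)

\bibitem{GS}
Gompf, R.E., Stipsicz, A.I.: 4-Manifolds and Kirby Calculus. American Mathematical Society (1999)

\bibitem{Ho}
Ho, W.K.: Manifolds without $1/k$-geodesics. Israel J. Math. \textbf{168}, 189--200 (2008)

\bibitem{Li}
Li, S.: Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite. arXiv:2303.06558 (2023)

\bibitem{MT}
Morgan, J., Tian, G.: Ricci Flow and the Poincar\'e Conjecture. American Mathematical Society (2007)

\bibitem{Munkres}
Munkres, J.R.: Elementary Differential Topology. Princeton University Press (1966)

\bibitem{RS}
Rourke, C.P., Sanderson, B.J.: Introduction to Piecewise-Linear Topology. Springer (1972)

\bibitem{Sormani}
Sormani, C.: Convergence and the length spectrum. Adv. Math. \textbf{213}(1), 405--439 (2007)

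\bibitem{SW}
Sormani, C., Wei, G.: The covering spectrum of a compact length space. J. Differential Geom. \textbf{67}(1), 35--77 (2004)
\end{thebibliography}

\end{document}
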